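\documentclass[a4paper,10pt]{article}

\usepackage{latexsym}
\usepackage{amsmath,amsfonts,amssymb}

\def\N{\mathbb{N}}
\def\R{\mathbb{R}}
\def\T{\mathbb{T}}
\def\Z{\mathbb{Z}}
\def\leq{\leqslant}
\def\geq{\geqslant}
\def\eps{\epsilon}

\newtheorem{Def}{Definition}[section]
\newtheorem{Thm}[Def]{Theorem}
\newtheorem{Lem}[Def]{Lemma}
\newtheorem{Pro}[Def]{Proposition}
\newtheorem{Claim}[Def]{Claim}

\begin{document}

\title{Wave generation in weakly coupled chains of smooth neural oscillators, with and without feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider long chains of smooth phase oscillators that are periodically forced at their root, and in which each oscillator also acts on its predecessor with relative strength $b$. We assume that the coupling is weak, that the forcing period stays away from finitely many resonances, and that the averaged interaction satisfies explicit crossing, symmetry and area conditions. For symmetric type-I oscillators under uniform forcing, these conditions hold for every $b\in[0,1)$, provided that the last site of a finite chain receives a matching constant input. The threshold on the coupling does not depend on the length of the chain.

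We prove that every solution phase-locks. In finite chains, almost every solution generates a traveling wave: away from the far end, the cycles and firing lags at site $s$ eventually agree with those of the wave up to $O(s^{-1/4})$. In the semi-infinite unidirectional chain, almost every solution converges to a single traveling wave when first time and then distance tend to infinity. This establishes, at weak coupling, the numerically observed generation of waves whose period is not that of the forcing. When $b>1$, the forcing no longer selects the period.
\end{abstract}

\section{Introduction}
A chain of identical neural oscillators can turn an input that is unrelated to its own rhythm into a regular wave of firing. A basic model for this effect is
\begin{equation}
\frac{d\theta_s}{dt}=1+\eps\Delta(\theta_s)\big(\delta(\theta_{s-1})+b\,\delta(\theta_{s+1})\big),\quad s=1,2,\cdots
\label{CHAIN}
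\end{equation}
where $\theta_s\in\T=\R/\Z$ and
\begin{itemize}
\item[$\bullet$] $\Delta$ is the phase response curve and $\delta$ is the emitted pulse; for type-I oscillators, both are non-negative with a single hump,
\item[$\bullet$] $\eps>0$ is the coupling intensity and $b\geq 0$ is the relative strength of the feedback,
\item[$\bullet$] $\theta_0$ is a prescribed signal of period $\tau$, for instance the uniform forcing $\theta_0(t)=t/\tau$.
\end{itemize}
Mintchev and Young \cite{MY09} found in simulations that predominantly feedforward chains organize themselves regardless of their initial state. For $b=0$, Fernandez and Mintchev \cite{FM16} gave the numerical findings a precise form: typical solutions should satisfy
\begin{equation}
\lim_{s\to+\infty}\ \limsup_{t\to+\infty}\ |\theta_s(t)-f_0(t-\alpha s-\varphi)|=0\ (\text{\rm mod}\ 1)
\label{GENER}
\end{equation}
for some periodic shape $f_0$, lag $\alpha$ and phase $\varphi$. The period of $f_0$ may differ both from $\tau$ and from the intrinsic period $1$ \cite{LM15}.

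The available proofs cover part of this picture. Lanford and Mintchev \cite{LM15} derived the stability of a traveling wave (TW) from hypotheses on a single driven oscillator, which they tested numerically. Fernandez and Mintchev \cite{FM16} proved \eqref{GENER} for piecewise constant $\Delta$ and $\delta$, in a regime where the first oscillator is entrained by the forcing and already reproduces the wave exactly. They left the smooth case open. Local stability results for other feedforward neural models can be found in \cite{SW25}. All these arguments treat the oscillators one after the other, which is impossible as soon as $b>0$.

For coupling in both directions, the classical theory deals with the averaged equations, in which only phase differences appear \cite{KE86,KEW91}. The closest work to ours is by Sieber and Kalm\'ar-Nagy \cite{SK11}. They classify the locked states of a finite averaged chain by means of a Lyapunov functional, which also yields global convergence when it is periodic; otherwise they find periodic and chaotic phase slipping. Such results do not give \eqref{GENER}. A perturbation argument from the averaged equations provides a threshold on $\eps$ that depends on the length of the chain. Moreover, averaging discards the modulation imposed by the forcing, and \eqref{GENER} is the assertion that the chain erases this modulation.

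Here we analyze equation \eqref{CHAIN} itself, with $\eps$ small but independent of the length, and with $\tau$ away from strong resonances. Under assumptions (A1) and (A2) below, we determine the asymptotic behavior of every solution, in long finite chains and in the semi-infinite one. We prove that almost every solution generates a TW, in a local and quantitative sense for finite chains with feedback, and in the sense of \eqref{GENER} for the semi-infinite unidirectional chain. For symmetric type-I oscillators under uniform forcing, the assumptions allow any $b<1$ (with a matched end if the chain is finite). The bound $1$ cannot be increased.

The proof has two main ingredients. The first is an exact equation for firing times, which behaves like a viscous Hamilton--Jacobi equation when $s$ is regarded as the evolution variable. It provides bounds that do not deteriorate along the chain, for stable and unstable locked states alike. The analogous problem for bounded perturbations of a stable wave train in reaction-diffusion systems was solved by de Rijk \cite{dR24} with Green functions and the Cole--Hopf transform. Our coefficients can change sign arbitrarily from site to site, and we adapt instead the local energy estimates for parabolic equations with quadratic growth \cite{LSU68}. The second ingredient is a Lyapunov functional that retains only the labels of those sites that are already locked, so that averaging errors do not accumulate there. It is a weighted version of the functional in \cite{SK11}. The idea of combining an exponential weight with a moving front is familiar from variational proofs of front stability \cite{GR07}.

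Section \ref{S-DEF} gives the assumptions and the statements. Locked solutions are constructed in section \ref{S-EXIST} and are shown to attract all solutions in section \ref{S-STAB}. Section \ref{S-GENER} identifies the wave and treats the case $b>1$. Open questions are collected in section \ref{S-CONCL}.

\section{Definitions, basic properties, and main results}\label{S-DEF}
The functions $\Delta,\delta:\T\to\R$ are assumed to be $C^\infty$. The forcing is $\theta_0(t)=f(t/\tau)$, where $f$ is $C^\infty$ and $f(t+1)=f(t)+1$. The sites are $1\leq s\leq N$, with $N\leq\infty$. When $N$ is finite, the missing input $\delta(\theta_{N+1})$ is replaced by a constant $\delta_*$. The end is called {\bf free} if $\delta_*=0$ and {\bf matched} if $\delta_*=\int_0^1\delta\circ f$. Distances between phases are taken modulo 1, and $x_\pm=\max\{\pm x,0\}$. Let
\[
H(\phi)=\int_0^1\Delta(t)\delta(t+\phi)\,dt\quad\text{and}\quad\nu=\int_0^1\Delta\cdot\int_0^1\delta\circ f .
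\]
We say that a level $\nu'\in\R$ is {\bf balanced} if $H-\nu'$ has exactly two zeros in $\T$, both simple, and if the areas $\Sigma_\pm=\int_0^1(H-\nu')_\pm$ satisfy $b\Sigma_+<\Sigma_-$ and $b\Sigma_-<\Sigma_+$. Our assumptions are the following.
\begin{itemize}
\item[(A1)] We have $0\leq b<1$, and $H$ is even if $b>0$.
\item[(A2)] The level $\nu$ is balanced. In statements about finite chains, so are the levels $\nu+(-b)^j(\delta_*\int_0^1\Delta-\nu)$ for $j\geq 1$.
\end{itemize}
When $b=0$, they only require that $H$ take the value $\nu$ exactly twice, with non-zero derivative. For integers $s\leq N+1$, put
\[
\nu_s=\nu+(-b)^{N+1-s}\Big(\delta_*\int_0^1\Delta-\nu\Big)\qquad(\nu_s=\nu\ \text{if}\ N=\infty),
\]
so that $\nu_s+b\nu_{s+1}=(1+b)\nu$. For $s\leq N$, let $z_s^\pm$ be the zeros of $h_s=H-\nu_s$, labelled so that $\pm H'(z_s^\pm)>0$, and let $z^\pm$ be those of $H-\nu$. We represent them by numbers in $[-1,1]$ in such a way that $z_s^+-z^+=O(b^{N+1-s})$. A {\bf pattern} is a sequence $\sigma=\{\sigma_s\}_{2\leq s\leq N}$ with $\sigma_s\in\{z_s^+,z_s^-\}$. The pattern $\{z_s^+\}$ is denoted by $+$.

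\subsection{Basic properties}
{\bf Flow.} The vector field is bounded and Lipschitz for the norm $\sum 2^{-s}|\theta_s|$. It defines a continuous flow, for all $t\in\R$, on $(\R/\tau\Z)\times\T^N$ with the product topology. The expression `almost every' refers to the product Lebesgue measure on initial conditions. Oscillator $s$ {\bf fires} when $\theta_s=0\ (\text{mod}\ 1)$. Its consecutive firing times differ by $1+O(\eps)$.

\medskip\noindent
{\bf Dissipation.} After averaging, the differences $\phi_s=\theta_{s-1}-\theta_s$, $2\leq s\leq N$, formally obey $\dot\phi=\eps Mh$. Here $h=\{h_s(\phi_s)\}$ and
\[
(My)_s=y_{s-1}-(1-b)y_s-by_{s+1},\qquad y_1=y_{N+1}=0 .
\]
When $b>0$, the two off-diagonal entries have opposite signs, so the pointwise order is not preserved, even near the wave. The next statement replaces monotonicity.
\begin{Lem}
Let $b\neq 1$ and let $m_s>0$ be weights whose ratios $m_{s+1}/m_s$ lie in a given compact subset of the open interval with endpoints $b^2$ and $1$. There exists $c>0$, depending only on $b$ and this subset, such that
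\[
(1-b)\sum_s m_sy_s(My)_s\leq -c\sum_s m_sy_s^2
\]
whenever the last sum is finite.
\label{DISSIP}
\end{Lem}
{\sl Proof.} With $Z_s=\sqrt{m_s}y_s$ and $q_s=\sqrt{m_{s+1}/m_s}$, we have
\[
\sum_s m_sy_s(My)_s=-(1-b)\sum_sZ_s^2+\sum_s\Big(q_s-\frac b{q_s}\Big)Z_sZ_{s+1},
\]
and $|q-b/q|<|1-b|$ for $q$ strictly between $b$ and $1$. \hfill$\Box$

\medskip\noindent
{\bf Symmetric type-I oscillators.} Suppose that $\Delta$ and $\delta$ are even and that, on $[0,\frac12]$, $\Delta$ is strictly increasing while $\delta$ is non-increasing and not constant. Then $H$ is even and
\[
H'(\phi)=\int_0^{1/2}\delta'(t)\big(\Delta(t-\phi)-\Delta(t+\phi)\big)\,dt>0,\quad\forall\phi\in(0,\tfrac12).
\]
Under uniform forcing we have $\nu=\int_0^1H$, so $\Sigma_+=\Sigma_-$ at this level. Hence (A1) and (A2) hold for every $b\in[0,1)$ if the chain is semi-infinite or has a matched end.

With a free end, they hold for $b$ small enough. For instance, let $\Delta=1-\cos2\pi\theta$ and let $\delta\geq0$ be supported in $[-\frac1{20},\frac1{20}]$. Then $H=\nu-\hat\delta\cos2\pi\phi$ with $\hat\delta\geq0.95\nu$. At each level in (A2), the smaller area is at least $\hat\delta/\pi-b\nu/2$ and the larger one exceeds it by at most $b\nu$. This covers all $b\leq0.3$.

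\subsection{Main results}
A {\bf traveling wave} of period $T$ is a pair $(f_0,\alpha)$, with $f_0(0)=0$ and $f_0(t+T)=f_0(t)+1$, such that $\theta_s(t)=f_0(t-\alpha s)$ solves \eqref{CHAIN} for all $s\in\Z$.

The first three theorems share the following setting. {\em Assume {\rm (A1)} and {\rm (A2)}, and fix a compact interval $I\subset(0,+\infty)$ and an accuracy $\eta_0>0$. There exist a finite set $\mathcal R$ of rational numbers, an integer $N_0$ and constants $C,\beta>0$ with the following property. For every compact set $K\subset I\setminus\mathcal R$, there exists $\eps_0>0$ such that the theorems hold whenever}
\[
\tau\in K,\qquad 0<\eps<\eps_0,\qquad N_0\leq N\leq\infty .
\]
In particular, they apply to any irrational $\tau$ once $\eps$ is small enough.

\begin{Thm}
(Existence.) For every pattern $\sigma$, there is an invariant topological two-torus $\mathcal T_\sigma$ on which $|\theta_{s-1}-\theta_s-\sigma_s|\leq\eta_0$ for all $2\leq s\leq N$.

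(Global locking.) Every solution converges to one of the tori $\mathcal T_\sigma$ as $t\to+\infty$. It then satisfies $\theta_s(t)/t\to1/T_\sigma$ for all $s\geq1$, where $T_\sigma$ depends only on the torus and
\[
|T_\sigma-1+\eps(1+b)\nu|\leq\eta_0\eps .
\]

(Selection.) The torus $\mathcal T_+$ is Lyapunov stable. If $N<\infty$ or if $b=0$, it attracts almost every solution.
\label{MAIN1}
\end{Thm}
The proof is completed in section \ref{S-PROOF1}. The motion on $\mathcal T_+$ still carries the frequency of the forcing. The next statement shows that this modulation fades along the chain, at a rate that is uniform in $N$.
\begin{Thm}
There exists a TW $(f_0,\alpha)$ of period $T_+$ with the following property. For every solution attracted by $\mathcal T_+$, the consecutive firing times $t_s^k$ can be numbered so that, for all $2\leq s\leq N$,
\[
\limsup_{k\to+\infty}\Big(|t_s^k-t_{s-1}^k-\alpha|+\sup_{0\leq t\leq2}|\theta_s(t_s^k+t)-f_0(t)|\Big)\leq C\big(s^{-1/4}+e^{-\beta(N-s)}\big).
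\]
\label{MAIN2}
\end{Thm}
These errors are not summable in $s$. Nevertheless, the phase of the wave converges too.
\begin{Thm}
Let $N=\infty$. Every solution in $\mathcal T_+$ satisfies \eqref{GENER} for some $\varphi\in\R$. If $b=0$, so does almost every solution of \eqref{CHAIN}. Only $\varphi$ depends on the initial condition.
\label{MAIN3}
\end{Thm}
For type-I oscillators, we have $\nu>0$. If $\eta_0<\nu$ and $\eps$ is small, the period $T_+$ is therefore different from $1$ and from $\tau$. Finally, the selection of a period requires the feedback not to dominate.
\begin{Thm}
Let $N=\infty$ and $b>1$. Assume that $H$ is even and that $H-\nu$ has a simple zero. Given $I$, there exist $c>0$ and a finite set $\mathcal R$ of rational numbers such that the following holds for $\tau\in I\setminus\mathcal R$ and $\eps$ small enough. For every $T$ with $|T-1+\eps(1+b)\nu|\leq c\eps$, some solution satisfies \eqref{GENER} with a TW of period $T$.
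\label{MAIN4}
\end{Thm}
Thus, for fixed irrational $\tau$, the mean periods of all solutions lie within $o(\eps)$ of each other in the setting of Theorem \ref{MAIN1}, whereas they cover an interval of length $2c\eps$ when $b>1$. The last three theorems are proved in section \ref{S-GENER}.

\section{Existence of phase-locked solutions}\label{S-EXIST}
The levels in (A2) form a compact set. Let $\Sigma_*\geq1$ be the largest of the corresponding ratios $\Sigma_\pm/\Sigma_\mp$, so that $b\Sigma_*<1$. Fix
\[
\rho\in(b,1/\Sigma_*),\qquad\beta>0\ \text{with}\ be^\beta<1,\qquad\gamma=\tfrac12\rho e^{-\beta}.
\]
We shall choose a small number $\mu$, then $\eta\ll\min\{\mu,\eta_0\}$, then $\mathcal R$ and $N_0$, and finally $\eps_0\ll\eta$ depending on $K$. The letters $C$ and $c$ denote positive constants that depend only on $\Delta,\delta,f,b,\delta_*$ and $I$. The same is true of the constants in $O(\cdot)$. Finally, we write $\nabla Z_s=Z_s-Z_{s-1}$ and $DZ^k=(Z^{k+1}-Z^k)/\eps$.

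\subsection{The firing map}\label{S-FIRE}
We parametrize solutions by one firing time $t_s$ per site. Besides the forced chain, we use the {\bf unforced chain}, in which \eqref{CHAIN} holds for all integers $s\leq N$. The lags $\ell_s=t_s-t_{s-1}$ are assumed to lie in $[-3,3]$, except that in the forced chain $\ell_1:=t_1$ is arbitrary. Let $\partial_r=\partial/\partial\ell_r$. We write $Z_s=O_2(\eps)$ if
\[
|\partial_{r_1}\cdots\partial_{r_j}Z_s|\leq C\eps\prod_{i=1}^j\gamma^{|r_i-s|}\quad\text{for}\ 0\leq j\leq2 .
\]
\begin{Lem}
In either chain, there is a unique solution with $\theta_s(t_s)=0$ for all $s$. Write it as $\theta_s(t_s+t)=t+\Theta_s(t)$, and let $t_s+1-\eps\Omega_s$ be the next firing time of site $s$. Then $\Theta_s$ and $\Omega_s$ are functions of the lags, with the following properties.
\begin{itemize}
\item[{\rm (i)}] $|\partial_r\Theta_s(t)|\leq C\eps e^{|t|}\gamma^{|r-s|}$.
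\item[{\rm (ii)}] $\Omega_s=H(\ell_s)+bH(\ell_{s+1})+O_2(\eps)$. Here $H(\ell_{N+1})$ stands for $\nu_{N+1}$ and, in the forced chain, $H(\ell_1)$ is replaced by $g(t_1)=\int_0^1\Delta(t)\delta(f((t_1+t)/\tau))\,dt$.
\item[{\rm (iii)}] If two chains have the same equations and the same adjacent lags at all sites within distance $n\geq0$ of $s$, then their values of $\Omega_s$, and of $\Theta_s(t)$ for $|t|\leq2$, differ by at most $C\eps\gamma^n$.
\end{itemize}
\label{FIRE}
\end{Lem}
{\sl Proof.} The problem is equivalent to $\Theta=\eps\Psi(\Theta)$, where
\begin{align*}
\Psi_s(\Theta)(t)=\int_0^t\Delta(t'+\Theta_s(t'))\Big[&\delta\big(t'+\ell_s+\Theta_{s-1}(t'+\ell_s)\big)\\
&+b\,\delta\big(t'-\ell_{s+1}+\Theta_{s+1}(t'-\ell_{s+1})\big)\Big]dt' .
\end{align*}
At a forced root, the first pulse is $\delta(f((t'+\ell_1)/\tau))$. At $s=N$, the second one is $\delta_*$. The map $\eps\Psi$ has Lipschitz constant $C\eps$ for the norm $\sup_{s,t}e^{-|t|}|\Theta_s(t)|$. This gives existence and uniqueness, and the $n$-th iterate of $0$ lies within $(C\eps)^{n+1}$ of $\Theta$. The $(n+1)$-th iterate at site $s$ only involves the equations within distance $n$, so (iii) follows.

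Suppose that an iterate satisfies
\[
|\partial_t^{i}\partial_{r_1}\cdots\partial_{r_j}\Theta_s(t)|\leq e^{j|t|}\prod_{l=1}^j\gamma^{|r_l-s|}\quad\text{for}\ 1\leq i+j\leq3 .
\]
When $\Psi_s$ is differentiated, each $\partial_r$ falls on an explicit $\ell_s$ or $\ell_{s+1}$, or on one of $\Theta_{s-1},\Theta_s,\Theta_{s+1}$. Integration preserves the bound $e^{j|t|}$ when $j\geq1$. Hence the next iterate satisfies the same estimates with an extra factor $C\eps\leq1$. By induction and the Arzel\`a--Ascoli theorem, the fixed point satisfies them with this factor, up to order two. This proves (i).

Finally, implicit differentiation of $\Omega_s=\Psi_s(\Theta)(1-\eps\Omega_s)$ gives $\Omega_s=\Psi_s(0)(1)+O_2(\eps)$. Since $\Psi_s(0)(1)=H(\ell_s)+bH(-\ell_{s+1})$, we get (ii). \hfill$\Box$

\medskip
By (iii), the dependence on distant lags is uniformly small, so Taylor's formula remains valid when infinitely many lags vary.

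Next, we remove the fast oscillation of $g$. This function is $\tau$-periodic with mean $\nu$. Choose $n_*\geq1/\eta$ so that its Fourier sum of order $n_*$ is $\eta$-close to it in $C^1$, for all $\tau\in I$. Let
\[
\mathcal R=\{\tau\in I:\ n/\tau\in\Z\ \text{for some}\ 1\leq n\leq n_*\}.
\]
For $\tau\in K$, we can divide the Fourier coefficients by $e^{2\pi in/\tau}-1$. We obtain a $\tau$-periodic trigonometric polynomial $\psi$, with coefficients bounded in terms of $n_*$ and $K$, such that
\begin{equation}
g(t)=\nu+\psi(t+1)-\psi(t)+O(\eta)\quad\text{in}\ C^1 .
\label{COHOM}
\end{equation}
We also choose $N_0\geq2$ so that $|\nu_1-\nu|\leq\eta$ for $N\geq N_0$.

Fix a pattern $\sigma$ and extend it by $\sigma_s=z_s^+$ for $s\leq1$. Let $a$ be the diagonal operator with entries $a_s=H'(\sigma_s)$, let $(Sy)_s=y_{s+1}$ with $y_{N+1}=0$, and let $A_0=(1+bS)a$. We have $c\leq|a_s|\leq C$. In the unforced chain, define $U$ by
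\[
\Omega(\sigma+y)=(1+b)\nu+A_0y+U(y).
\]
For $\|y\|_\infty\leq\mu$, Lemma \ref{FIRE} gives
\begin{equation}
|U_s(0)|\leq C\eps,\quad|\partial_rU_s|\leq C(\|y\|_\infty+\eps)\gamma^{|r-s|},\quad|\partial_r\partial_{r'}U_s|\leq C\gamma^{|r-s|+|r'-s|}.
\label{UBOUND}
\end{equation}
In the forced chain, use the coordinates
\[
x=x_1=t_1+\eps\psi(t_1),\qquad x_s=t_s\quad\text{and}\quad y_s=x_s-x_{s-1}-\sigma_s\quad(s\geq2),
\]
and put $y_s=0$ for $s\leq1$. Let $\Pi$ project each coordinate onto $[-\mu,\mu]$. When $\|y\|_\infty\leq\mu$, passing to the next firing times reads
\begin{equation}
x_s\mapsto x_s+1-\eps\tilde\Omega_s,\qquad\tilde\Omega=(1+b)\nu+A_0y+U(\Pi y)+B(x,\Pi y).
\label{MAP}
\end{equation}
The remainder $B$ is $\tau$-periodic in $x$. By Lemma \ref{FIRE} (ii)--(iii) and, at $s=1$, by \eqref{COHOM}, it satisfies
\begin{equation}
|B_s|+|\partial_xB_s|\leq C\eta\gamma^s,\qquad|\partial_{y_r}B_s|\leq C\eta\gamma^{|r-s|}.
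\label{BBOUND}
\end{equation}
We use \eqref{MAP} as the definition of a truncated map for arbitrary $y$.

\subsection{Invariant circles}
Put $X^k=x^k-x^0-k(1-\eps(1+b)\nu)$. The orbits $\{(x^k,y^k)\}_{k\in\Z}$ of \eqref{MAP} are the solutions of
\begin{equation}
DX+ba_2y_2=-(U+B)_1,\qquad Dy-May=-\nabla(U+B),\qquad X^0=0 .
\label{ORBIT}
\end{equation}
Given $\varrho\in[\rho,1)$ and $\kappa_0>0$, we use the norms
\[
|y|_\varrho^2=\sum_{s\geq2}\varrho^{2s}y_s^2,\qquad\|(X,y)\|=\sup_ke^{-\kappa_0\eps|k|}\big(|X^k|+|y^k|_\varrho\big).
\]
Only two fixed values of $\varrho$ will be needed, so the constants may depend on it.
\begin{Pro}
If $\kappa_0$ and then $\mu$ are small enough, every $x^0\in\R$ determines a unique orbit of finite norm. A sequence of finite norm with the same $x^0$, which solves \eqref{ORBIT} up to errors of norm $e$, lies within $Ce$ of this orbit.

These orbits do not depend on $\varrho$. They have the form $y^k=Y(x^k)$, $x^{k+1}=\Phi(x^k)$, where $Y$ is continuous and $\tau$-periodic, $|Y|_\varrho\leq C\eta$, and $\Phi$ lifts an orientation preserving homeomorphism of $\R/\tau\Z$. The translation number $T=1-\eps\omega$ of $\Phi$ satisfies
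\begin{equation}
|\omega-(1+b)\nu|\leq C\eta\quad\text{and}\quad|\Phi^k(x)-x-kT|\leq C\eta,\quad\forall k\in\Z,\ x\in\R .
\label{DEVIA}
\end{equation}
\label{CIRCLE}
\end{Pro}
{\sl Proof.} We follow the Lyapunov--Perron method. For complex $z$ with $|\mathrm{Re}\,z|\leq c$, Lemma \ref{DISSIP} gives $\mathrm{Re}\langle(z-Ma)y,ay\rangle_\varrho\geq c|y|_\varrho^2$. By the Lax--Milgram lemma, the resolvent of $Ma$ is bounded by $C$ in this strip. The same bound holds for $|z|\geq C$. Integrating $(1+\eps z)^k(z-Ma)^{-1}$ along the boundaries of $\{|z|\leq C,\ \pm\mathrm{Re}\,z\geq c\}$ shows that $1+\eps Ma$ has an exponential dichotomy with bounds $Ce^{-c\eps|k|}$.

For small $\kappa_0$, the operator $D-Ma$ thus has an inverse of norm at most $C$, and $X$ is then recovered by summation. By \eqref{UBOUND} and \eqref{BBOUND}, the right-hand sides of \eqref{ORBIT} are $O(\eta)$ at $y=0$ and have Lipschitz constant $C\mu$. The contraction principle gives the first two assertions, the bound $|y^0|_\varrho\leq C\eta$, and continuous dependence on $x^0$.

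Set $Y(x^0)=y^0$ and $\Phi(x^0)=x^1$. Shifts of an orbit of finite norm also have finite norm. Uniqueness then yields the stated form of the orbits, periodicity, and independence of $\varrho$. The map $x^0\mapsto x^{-1}$ is a continuous inverse of $\Phi$. Since $\tilde\Omega_1=(1+b)\nu+O(\eta)$ along the orbits, the first bound in \eqref{DEVIA} holds.

For the second one, let $\mathsf m$ be an invariant probability measure of the circle map. As $\Phi(x)=x+1+O(\eps)$, its Fourier coefficients satisfy $(1-e^{-2\pi in/\tau})\hat{\mathsf m}(n)=O(n\eps)$. The Erd\H os--Tur\'an inequality \cite{M94} bounds the difference between the measure of an arc and its normalized length by
\[
C\Big(\frac1{n_*}+\sum_{n=1}^{n_*}\frac{|\hat{\mathsf m}(n)|}n\Big)\leq C\eta .
\]
Lift $\tau\mathsf m$ to a periodic measure on $\R$. By invariance, the mass of $[x,\Phi(x))$ does not depend on $x$, so it equals $T$. Hence $[x,\Phi^k(x))$ has mass $kT$ for $k\geq0$, and \eqref{DEVIA} follows. \hfill$\Box$

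\subsection{Uniform bounds along the chain}\label{S-UNIF}
So far, $Y_s$ could grow exponentially with $s$, in which case the truncation would matter. We now compare $Y$ with the periodic state of the unforced chain that has the same period $T$.

In this subsection, sequences are indexed by all integers $s\leq N$, and $\nabla^+Z_s=Z_{s+1}-Z_s$, with $Z_{N+1}=0$. Matrices are measured by the Banach algebra norm
\[
\|A\|_*=\sum_{j\in\Z}e^{\beta|j|}\sup_s|A_{s,s+j}| .
\]
Since $be^\beta<1$, we have $\|A_0^{-1}\|_*\leq C$. By contraction, the equation
\begin{equation}
A_0y^*+U(y^*)=\omega-(1+b)\nu
\label{LOCKED}
\end{equation}
has a unique solution with $\|y^*\|_\infty\leq\mu$, and $\|y^*\|_\infty\leq C\eta$.
\begin{Pro}
For every pattern, $|Y_s(x)-y_s^*|\leq C\eta s^{-1/4}$ for all $x$ and all $2\leq s\leq N$.
\label{UNIFORM}
\end{Pro}
The proof takes up the rest of this subsection. Let $\mathbf 1$ be the constant sequence and put
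\[
A=A_0+U'(y^*),\qquad P_0=\frac{1+bS}{1+b},\qquad v=A^{-1}P_0\mathbf 1,\qquad P=A\,\mathrm{diag}(v).
\]
Then $v_s=\frac1{(1+b)a_s}+O(\eta)$, $\|P-P_0\|_*\leq C\eta$ and $\|P^{-1}\|_*\leq C$. By the choice of $v$, the rows of $P-P_0$ sum to zero. Summation by parts along each row gives
\begin{equation}
P=1+\frac b{1+b}\nabla^++P_1\nabla^+\quad\text{with}\quad\|P_1\|_*\leq C\eta .
\label{PFORM}
\end{equation}

Fix an orbit from Proposition \ref{CIRCLE} and define
\[
w_s^k=x^k-x^0-kT+\sum_{2\leq r\leq s}(y_r^k-y_r^*),\qquad u=v^{-1}\nabla w,\qquad W=P^{-1}w .
\]
For $s\geq2$, $w_s^k$ is the deviation of the firing time from that of the periodic state. A small constant $\kappa$ will be fixed below. Proposition \ref{CIRCLE} with $\varrho=e^{-\kappa/4}$ gives the rough bound
\begin{equation}
|u_s^k|+|w_s^k|+|W_s^k|\leq C\eta e^{\kappa s_+/4},
\label{ROUGH}
\end{equation}
which ensures the convergence of all the sums below.

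The sequence $\hat y=y^*+vu$ equals $y$ for $s\geq2$ and $y^*$ for $s\leq1$. Let $F=U(\Pi\hat y)-U(y^*)-U'(y^*)vu$. Subtracting \eqref{LOCKED} from \eqref{MAP}, we get
\begin{equation}
Dw=-(Pu+F+\hat B),\qquad|\hat B_s|\leq C\eta e^{-\beta s_+}.
\label{WEQ}
\end{equation}
For $s\geq1$, we have $\hat B=B+A_0(y-\hat y)+U(\Pi y)-U(\Pi\hat y)$. For $s\leq0$, the equation defines $\hat B_s$, and the bound follows from \eqref{ROUGH} and $Dw_s=Dw_1=O(\eta)$. Moreover,
\begin{equation}
|F_s|\leq C\sum_r\gamma^{|r-s|}\min\{u_r^2,\mu|u_r|\}.
\label{FBOUND}
\end{equation}
Indeed, $F$ is the sum of a second order Taylor remainder in $\Pi\hat y-y^*$ and of $U'(y^*)(\Pi\hat y-\hat y)$. We have $|\Pi\hat y_r-y_r^*|\leq\min\{|v_ru_r|,2\mu\}$, while $\Pi\hat y_r-\hat y_r$ is bounded by $|v_ru_r|$ and vanishes if $|v_ru_r|\leq\mu/2$.

Applying $vP^{-1}$ and $\nabla$ to \eqref{WEQ} gives two equations with the same linear part,
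\begin{equation}
vDW=-\nabla PW+G,\qquad vDu=-\nabla(Pu+F+\hat B),
\label{TWOEQ}
\end{equation}
where $G=-vP^{-1}(F+\hat B)$.

We estimate them with positive weights $m_s^k$, defined for $s\leq N+1$, which change by a factor at most $e^\beta$ between neighboring values of $s$ or $k$. For these weights, $\nabla^+m_s=m_{s+1}-m_s$ and $D^-m^k=(m^k-m^{k-1})/\eps$. We abbreviate $\eps\sum_{k\in\Z}\sum_{s\leq N}$ by $\int$ and write $\|Z\|_m^2=\int mZ^2$. An additional subscript restricts the range of $s$. The norm $\|\cdot\|_*$ dominates the operator norms on the weighted $\ell^1$ and $\ell^2$ spaces.
\begin{Lem}
Suppose that $vDZ=-\nabla(PZ+G_1)+G_2$, where $Z,G_1,G_2$ have finite norm $\|\cdot\|_m$. Then
\[
c\|\nabla^+Z\|_m^2+\int Q(m)Z^2\leq C\|G_1\|_m^2+C\eps\|G_2\|_m^2+2\int m|ZG_2|,
\]
where $Q(m)=-\nabla^+m-vD^-m-C_0(\nabla^+m)^2/m$ and $C_0$ depends only on $b$ and $\beta$.
\label{ENERGY}
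\end{Lem}
{\sl Proof.} Multiply the equation by $2mZ$ and sum by parts. Use \eqref{PFORM}, the identity $2ZDZ=D(Z^2)-\eps(DZ)^2$, and
\[
2\int Z\nabla^+(mZ)=\int Z^2\nabla^+m-\int m_{s+1}(\nabla^+Z)^2 .
\]
The result is
\begin{align*}
\frac{1-b}{1+b}\int m_{s+1}(\nabla^+Z)^2&-\int(\nabla^+m+vD^-m)Z^2\\
&=\eps\int mv(DZ)^2+\frac{2b}{1+b}\int Z\,\nabla^+Z\,\nabla^+m\\
&\quad+2\int(P_1\nabla^+Z+G_1)\nabla^+(mZ)+2\int mZG_2 .
\end{align*}
The equation and \eqref{PFORM} give $\|DZ\|_m\leq C(\|\nabla^+Z\|_m+\|G_1\|_m+\|G_2\|_m)$. Since $b<1$ and $\eps,\eta$ are small, the Cauchy--Schwarz inequality finishes the proof. \hfill$\Box$

\medskip
The signs of the $v_s$ play no role in this lemma, which is why all patterns can be treated together.

We now choose weights that follow the drift $v$. Fix sites $1\leq p\leq q\leq N$ and an index $k_0$. Let $\chi=1/\cosh$ and $R^2=R_0^2+q-p$, and set
\[
m_s^k=\bar m_s\,\chi\Big(\frac{\eps(k-k_0)-\xi_s}R\Big),\qquad\tilde m_s^k=\big(R_0^2+(\min\{s,q\}-p)_+\big)m_s^k .
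\]
Here $\xi_q=0$, $\xi_{s+1}=\xi_s+v_s$, $\bar m_p=1$ and $\bar m_{s+1}=e^{-\kappa(s)}\bar m_s$, with
\[
\kappa(s)=-\kappa\ \ (s<p),\qquad\kappa(s)=\kappa R_0^2/R^2\ \ (p\leq s<q),\qquad\kappa(s)=\kappa\ \ (s\geq q).
\]
The terms of order $1/R$ cancel in $\nabla^+m+vD^-m$. Since $|\chi'|,|\chi''|\leq\chi$, Taylor's formula gives
\[
Q(m)\geq\big(\kappa(s)-C_1\kappa(s)^2-C_1R^{-2}\big)m,
\]
where $C_1$ depends only on $C_0$ and a bound for $|v|$. Fix $\kappa\leq\min\{\frac1{4C_1},\frac\beta4,|\log\rho|\}$. Then fix $R_0\geq1$ so large that $\kappa R_0^2\geq4C_1$ and that both weights are admissible. We obtain
\begin{equation}
Q(m)\geq\tfrac\kappa2m1_{s\geq q}-Cm1_{s<p},\qquad Q(\tilde m)\geq\tfrac\kappa2\tilde m1_{s\geq q}-Cm .
\label{QBOUND}
\end{equation}
Notice also that $\bar m_s\leq e^{\kappa(s-p)}$ for all $s$, and $\bar m_s\geq c$ for $p\leq s\leq q$.
\begin{Claim}
Assume that $|W_s^k|,|u_s^k|\leq\mu$ for all $s<q$ and all $k$. Let $\Gamma=R^{-1}\|W\|_{m,s<p}^2+\eta^2e^{-\kappa p}$. Then
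\begin{equation}
\|\nabla^+W\|_m^2+\|u\|_m^2+\|W\|_{m,s\geq q}^2\leq CR\,\Gamma
\label{FIRST}
\end{equation}
and
\begin{equation}
|W_q^{k_0}|^2+R\,|u_q^{k_0}|^2\leq C\Gamma .
\label{POINT}
\end{equation}
\label{CORE}
\end{Claim}
{\sl Proof of the Claim.} Apply Lemma \ref{ENERGY} to $W$ with the weight $m$. By \eqref{FBOUND}, splitting the sum at $s=q$,
\[
\int m|W||vP^{-1}F|\leq C\mu\|u\|_m^2+C\mu\|W\|_{m,s\geq q}\|u\|_m,\qquad\|F\|_m\leq C\mu\|u\|_m .
\]
Since $vu=\nabla PW$, we have $\|u\|_m\leq C\|\nabla^+W\|_m$. By \eqref{QBOUND}, these terms are therefore absorbed by the left-hand side when $\mu$ is small. By \eqref{ROUGH} and \eqref{WEQ}, the terms containing $\hat B$ are bounded by
\[
CR\eta^2\sum_se^{\kappa(s-p)}e^{-(\beta-\kappa/4)s_+}\leq CR\eta^2e^{-\kappa p},
\]
and so is $\|\hat B\|_{\tilde m}^2$. This proves \eqref{FIRST}.

Now apply the lemma to $u$ with the weight $\tilde m$. Using \eqref{QBOUND}, \eqref{FIRST} and \eqref{TWOEQ}, we get
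\begin{equation}
\|\nabla^+u\|_{\tilde m}+\|Du\|_{\tilde m}+\|u\|_{\tilde m,s\geq q}+\|G\|_{\tilde m}\leq C\big(\|F\|_{\tilde m}+\sqrt{R\Gamma}\big).
\label{SECOND}
\end{equation}
Let $\Xi=\|u^2\|_{\tilde m,s<q}$. By \eqref{FBOUND}, we have $\|F\|_{\tilde m}\leq C\Xi+C\mu\|u\|_{\tilde m,s\geq q}$. To bound $\Xi$, substitute $u=-DW+v^{-1}G$ for one factor in $u^4$ and sum by parts in $k$:
\begin{align*}
\Xi^2&=\int_{s<q}\Big(W^{k+1}D(\tilde mu^3)^k+\tilde mu^3v^{-1}G\Big)\\
&\leq C\mu\,\Xi\,\big(\|Du\|_{\tilde m}+R^{-1}\|u\|_{\tilde m}+\|G\|_{\tilde m}\big).
\end{align*}
We have used the hypothesis of the Claim and $|D\tilde m|\leq C\tilde m/R$. Since $\tilde m\leq R^2m$, it follows that $\|F\|_{\tilde m}\leq C\mu(\|F\|_{\tilde m}+\sqrt{R\Gamma})$. For small $\mu$, the right-hand side of \eqref{SECOND} is thus at most $C\sqrt{R\Gamma}$.

At site $q$, we have $\tilde m=R^2m$, and $m\geq c$ on the window $\eps|k-k_0|\leq R$. Summing over this window gives
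\[
\eps\sum W_q^2\leq CR\Gamma,\qquad\eps\sum\big(u_q^2+(Du_q)^2+(DW_q)^2\big)\leq C\Gamma/R .
\]
For $l\geq1$, every sequence satisfies $|Z^{k_0}|^2\leq C\eps\sum_{\eps|k-k_0|\leq l}(l^{-1}Z^2+l(DZ)^2)$. Taking $l=R$ for $W_q$ and $l=1$ for $u_q$ proves \eqref{POINT}. \hfill$\Box$

\medskip\noindent
{\sl Proof of Proposition \ref{UNIFORM}.} Take $p=1$. By \eqref{ROUGH}, we have $\Gamma\leq C\eta^2$, and the hypothesis of the Claim holds for $q=1$. If it holds for $q$, then \eqref{POINT} gives
\begin{equation}
|W_q^k|\leq C\eta\quad\text{and}\quad|u_q^k|\leq C\eta q^{-1/4},\quad\forall k\in\Z,
\label{SUP}
\end{equation}
with $C$ independent of $q$. As $C\eta\leq\mu$, the hypothesis holds for $q+1$. Therefore \eqref{SUP} holds at every site. Since $y_q-y^*_q=v_qu_q$, the proposition follows. \hfill$\Box$

\medskip
In particular, $\|Y\|_\infty\leq C\eta<\mu$, so the truncation is inactive and the orbits of Proposition \ref{CIRCLE} are true solutions. We define $\mathcal T_\sigma$ as the union of their trajectories, and we put $T_\sigma=T$. This set is a suspension of the circle homeomorphism $\Phi$, hence a two-torus. On it, $\theta_{s-1}-\theta_s=\sigma_s+O(\eta)$. The existence part of Theorem \ref{MAIN1} is proved.

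\section{Stability analysis}\label{S-STAB}
We first show that a solution is very close to a torus wherever it has been roughly locked over a triangular region of space-time. We then prove that such regions invade the whole chain.

\subsection{Local analysis of locked regions}
Given a solution and a pattern, let $t_1^k$ be the consecutive firing times of site 1. Define $t_s^k$ recursively as a firing time of site $s$ nearest to $t_{s-1}^k+\sigma_s$. All lags then lie in $[-2,2]$. Let $(x^k,y^k)$ be the corresponding coordinates. Take $\kappa_0$ from Proposition \ref{CIRCLE} with $\varrho=\rho$, and fix $\kappa_1\in(0,1]$ such that $\rho^{-4\kappa_1}\leq e^{\kappa_0}$.
\begin{Lem}
Suppose that $|\theta_{s-1}(t)-\theta_s(t)-\sigma_s|\leq\mu/3$ whenever $2\leq s\leq N$ and $s<L-\kappa_1\eps|t-t_*|$. Then
\[
|\theta_{q-1}(t_*)-\theta_q(t_*)-\sigma_q|\leq C\big(\eta+\rho^{3(L-q)/4}\big),\quad\text{for}\ 2\leq q\leq\min\{L,N\}.
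\]
Moreover, if $|t_2^k-t_*|\leq1$, then $|y_s^k-Y_s(x^k)|\leq C\rho^{3L/4-s}$ for all $s$. Consequently, the distance from $(t_*,\theta(t_*))$ to $\mathcal T_\sigma$ tends to zero as $L\to+\infty$, uniformly over solutions.
\label{QUIET}
\end{Lem}
{\sl Proof.} We may assume that $L-q\geq4$. Put
\[
L^k=q+\tfrac34(L-q)-2-4\kappa_1\eps|k| .
\]
For small $\eps$, the inequality $s<L^k+1$ implies $s<L-2\kappa_1\eps(|k|+|s-q|+2)$. The hypothesis then applies to site $s$ for $|t-t_*|\leq2(|k|+|s-q|+2)$. Where it applies, a firing of site $s-1$ at time $t$ is accompanied by a firing of site $s$ within $\mu/3+O(\eps)$ of $t+\sigma_s$, and conversely.

Tracing a firing of site $q$ back to the root, we can thus shift the index $k$ so that $|t_q^0-t_*|\leq1$. An induction on $|k|$ and $s$ gives three properties throughout the region $s<L^k+1$: we have $|y_s^k|\leq\mu/2$, neighboring values of $k$ label consecutive firings, and $|t_s^k-t_*|\leq2(|k|+|s-q|+1)$. In this region, the step from $k$ to $k+1$ is therefore given by Lemma \ref{FIRE}.

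Set $\tilde y_s^k=\min\{1,(L^k-s)_+\}\,y_s^k$. By Lemma \ref{FIRE} (ii), the sequence $(x^k,\tilde y^k)$ solves \eqref{ORBIT} with an error at $(s,k)$ bounded by $C\min\{1,\gamma^{L^k-s}\}$. Since $\gamma<\rho$, the norm of the errors is at most $C\sup_ke^{-\kappa_0\eps|k|}\rho^{L^k}\leq C\rho^{L^0}$. Proposition \ref{CIRCLE} yields
\[
|y_s^0-Y_s(x^0)|\leq C\rho^{L^0-s}
\]
for $s\leq L^0-1$, and this bound is trivial for larger $s$. The first assertion follows by taking $s=q$, because $|Y_q|\leq C\eta$ by Proposition \ref{UNIFORM}. The second one is the case $q=2$, and the last one follows from Lemma \ref{FIRE} (i). \hfill$\Box$

\subsection{Global locking}
Let $n=\lfloor\eps^{-1/2}\rfloor$. As functions of the slow time $\zeta=\eps t$, define
\[
\phi_s(\zeta)=\frac1n\int_t^{t+n}(\theta_{s-1}-\theta_s)=\theta_{s-1}(t)-\theta_s(t)+O(\sqrt\eps),\quad2\leq s\leq N .
\]
On $[t,t+n]$, every phase rotates at unit speed up to an error $O(\sqrt\eps)$. Hence the mean of $(\dot\theta_s-1)/\eps$ over this interval is $H(\phi_s)+bH(\phi_{s+1})+O(\sqrt\eps)$. For $s=1$, the first term is replaced by a mean of $g$ over $n$ points at unit spacing, which equals $\nu+O(\eta)$ by \eqref{COHOM}. Therefore
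\begin{equation}
\phi_s'=(Mh)_s+O(\eta),\qquad h=\{h_s(\phi_s)\}.
\label{AVER}
\end{equation}
Call $(s,\zeta)$ {\bf active} if $\phi_s(\zeta)$ is at distance at least $\mu/4$ from both $z_s^+$ and $z_s^-$. Define the front
\[
L(\zeta)=\inf\{s+\kappa_1|\zeta-\zeta'|:\ (s,\zeta')\ \text{is active}\}.
\]
This function is $\kappa_1$-Lipschitz, unless there is no active point, in which case $L\equiv+\infty$. For $s<L(\zeta)$, let $\sigma_s(\zeta)$ be the zero of $h_s$ nearest to $\phi_s(\zeta)$; it is locally constant. No point $(s,\zeta')$ with $s<L(\zeta)-\kappa_1|\zeta-\zeta'|$ is active. So Lemma \ref{QUIET} gives
\begin{equation}
\mathrm{dist}\big(\phi_s(\zeta),\{z_s^+,z_s^-\}\big)\leq C\big(\eta+\rho^{3(L(\zeta)-s)/4}\big)\quad\text{for}\ s\leq L(\zeta).
\label{BEHIND}
\end{equation}
\begin{Pro}
For every solution, $L(\zeta)\to+\infty$ as $\zeta\to+\infty$. Moreover, $\inf_{\zeta\geq0}L(\zeta)\to+\infty$ as the initial condition approaches $\mathcal T_+$.
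\label{FRONT}
\end{Pro}
{\sl Proof.} We may assume that $L$ is finite. With $\Sigma_\pm$ the areas at level $\nu_s$, define $V_s$ by
\[
V_s'=\frac{\Sigma_-(h_s)_+-\Sigma_+(h_s)_-}{\sqrt{\Sigma_+\Sigma_-}},\qquad V_s(z_s^+)=0 .
\]
The derivative has zero mean, so $V_s$ is a non-negative function on $\T$. We have $V_s'=\varpi_sh_s$, where $\varpi_s$ takes values in $[\Sigma_*^{-1/2},\Sigma_*^{1/2}]$. The ratios of the weights $\rho^s\varpi_s$ lie in $[\rho/\Sigma_*,\rho\Sigma_*]\subset(b^2,1)$, so Lemma \ref{DISSIP} applies to them.

Let $J\geq2$ and $\chi_s=\min\{1,(s-L+J)_+\}$. Consider
\[
\mathcal E=\sum_s\rho^s\big(\chi_sV_s(\phi_s)+(1-\chi_s)V_s(\sigma_s)\big),\qquad\mathcal D=\sum_{s\geq L-J+1}\rho^sh_s^2 .
\]
The function $\mathcal E$ is non-negative, bounded and Lipschitz, because $\sigma_s$ is locally constant wherever $\chi_s<1$. By \eqref{AVER}, for almost every $\zeta$,
\[
\mathcal E'=\sum_s\rho^s\chi_s\varpi_sh_s\big((Mh)_s+O(\eta)\big)+\sum_s\rho^s\chi_s'\big(V_s(\phi_s)-V_s(\sigma_s)\big).
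\]
The errors $O(\eta)$ contribute at most $C\eta\rho^{L-J}$. Lemma \ref{DISSIP}, applied to $h1_{s\geq L-J+1}$, bounds the main part by $-c\mathcal D$. The remaining terms only involve sites with $|s-L+J|\leq2$, and they are quadratic in the distances \eqref{BEHIND}. They contribute at most $C\rho^{L-J}(\eta^2+\rho^{3J/2})$. Altogether,
\begin{equation}
\mathcal E'\leq-c\mathcal D+C\big(\eta\rho^{-J}+\rho^{J/2}\big)\rho^L .
\label{LYAP}
\end{equation}

The last term is controlled by the dissipation at nearby times. Indeed, if $(s,\zeta')$ is active, then $|h_s|\geq c\mu$ and $s\geq L-1$ on an interval of length $c\mu$ around $\zeta'$. By the definition of $L$, this implies
\begin{equation}
\rho^{L(\zeta)}\leq C\mu^{-3}\int_\R\rho^{\kappa_1|\zeta-\zeta'|}\mathcal D(\zeta')\,d\zeta' .
\label{COST}
\end{equation}
Let $\iota_0=\kappa_1|\log\rho|/2$ and $0<\iota\leq\iota_0$. Let $e_\iota(\zeta)$ be $e^{\iota_0\zeta}$ for $\zeta\leq0$ and $e^{-\iota\zeta}$ for $\zeta\geq0$. Integrating \eqref{COST} and then \eqref{LYAP} against $e_\iota$, we obtain
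\[
\int_\R e_\iota\rho^L\leq C\mu^{-3}\int_\R e_\iota\mathcal D\leq C\mu^{-3}\Big(\int_\R e_\iota'\mathcal E+\big(\eta\rho^{-J}+\rho^{J/2}\big)\int_\R e_\iota\rho^L\Big).
\]
Choose $J$ large and then $\eta$ small, so that the last term is absorbed. Since $e_\iota'\mathcal E\leq0$ for $\zeta>0$, letting $\iota\to0$ gives
\begin{equation}
\int_0^{+\infty}\rho^{L}\,d\zeta\leq C\mu^{-3}\int_{-\infty}^0e^{\iota_0\zeta}\mathcal E(\zeta)\,d\zeta<+\infty .
\label{FINITE}
\end{equation}
As $L$ is Lipschitz, it must tend to $+\infty$.

Now let $n'$ be large. If the initial condition is close enough to $\mathcal T_+$, continuity of the flow implies $|\phi_s(\zeta)-z_s^+|<\mu/4$ for $s\leq n'$ and $|\zeta|\leq n'$. For $|\zeta|\leq n'/2$, we then have $L\geq\kappa_1n'/2$ and $\mathcal E\leq C\rho^{\kappa_1n'/2-J}$. The bound in \eqref{FINITE} can thus be made arbitrarily small, and the second assertion follows from the Lipschitz property of $L$. \hfill$\Box$

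\subsection{Selection of the stable torus: proof of Theorem \ref{MAIN1}}\label{S-PROOF1}
By Proposition \ref{FRONT}, each $\sigma_s(\zeta)$ is eventually constant. Let $\sigma$ be the limit pattern. At time $\zeta$, Lemma \ref{QUIET} applies to this pattern with any finite $L\leq\inf_{\zeta'\geq\zeta}L(\zeta')$. Hence the solution converges to $\mathcal T_\sigma$ and
\begin{equation}
\lim_{k\to+\infty}\big(y_s^k-Y_s(x^k)\big)=0,\quad\forall s .
\label{CONV}
\end{equation}
It follows that $x^{k+j}-\Phi^j(x^k)\to0$ for every $j\geq1$. Together with \eqref{DEVIA}, this gives $x^k/k\to T_\sigma$, and so $\theta_s(t)/t\to1/T_\sigma$. The Lyapunov stability of $\mathcal T_+$ follows from the second part of Proposition \ref{FRONT} and Lemma \ref{QUIET}, since the choice of the time origin plays no role there.

Now let $N<\infty$ and $\sigma\neq+$, so that $a_q<0$ for some $q$. Let $\mathcal Z$ be the closed set of points $(x,y)$ whose forward orbit under \eqref{MAP} remains in $\|y\|_\infty\leq\mu$. We show that $\mathcal Z$ has measure zero. For two orbits in $\mathcal Z$, with difference $(X^k,Z^k)$, put
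\[
\Lambda=\sqrt\mu\,X^2+\sum_s\rho^{2s}a_sZ_s^2 .
\]
By \eqref{ORBIT}, we have $|DZ-MaZ|_\rho\leq C\mu(|X|+|Z|_\rho)$ and $|DX|\leq C|Z|_\rho+C\mu|X|$. Lemma \ref{DISSIP} and $\eps\leq\mu$ then give
\[
D\Lambda\leq-c|Z|_\rho^2+C\mu(X^2+|Z|_\rho^2)+C\sqrt\mu\,|X||Z|_\rho .
\]
If $\Lambda<0$, then $|X|\leq C\mu^{-1/4}|Z|_\rho$, and therefore $D\Lambda\leq c\Lambda$ for small $\mu$. So $\Lambda^0<0$ would imply $\Lambda^k\to-\infty$, which is impossible because $Z^k$ is bounded. Two distinct points of $\mathcal Z$ thus cannot differ only in $y_q$. By Fubini's theorem, $\mathcal Z$ is a null set.

By \eqref{CONV}, the basin of $\mathcal T_\sigma$ is contained in the image of $\mathcal Z$ under the map $(x,y)\mapsto\theta(0)$. This map is locally Lipschitz between spaces of dimension $N$, so the basin is a null set too. There are finitely many patterns, hence $\mathcal T_+$ attracts almost every solution.

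If $b=0$ and $N=\infty$, the first $n$ oscillators form a finite chain, for every $n$. Almost surely, we thus have $\sigma_s=z^+$ for all $s$. \hfill$\Box$

\section{Generation of TW}\label{S-GENER}

\subsection{Shape and lag of the wave: proof of Theorem \ref{MAIN2}}\label{S-SHAPE}
Take $\sigma=+$ and $T=T_+=1-\eps\omega$. Consider the unforced chain on $\Z$ with all lags equal to $\alpha$. By uniqueness in Lemma \ref{FIRE}, its solution has the form $f_0(t-\alpha s)$. The number $\Omega_s$ is independent of $s$, continuous in $\alpha$, and equal to $(1+b)H(\alpha)+O(\eps)$. By \eqref{DEVIA}, it equals $\omega$ for some $\alpha=z^++O(\eta)$. Every site then fires again after time $T$, and uniqueness gives $f_0(t+T)=f_0(t)+1$. Thus $(f_0,\alpha)$ is a TW.

If $N=\infty$, the constant sequence $\bar y=\alpha-z^+$ solves \eqref{LOCKED}, so $y^*=\bar y$. If $N<\infty$, it solves \eqref{LOCKED} up to an error $O(e^{-\beta(N-s)})$, by Lemma \ref{FIRE} and because $z_s^+-z^+=O(b^{N+1-s})$. This error equals $\bar A(\bar y-y^*)$, where $\bar A$ is the mean of $A_0+U'$ on the segment joining the two sequences. Since $\|\bar A^{-1}\|_*\leq C$, we get
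\[
|\sigma_s+y_s^*-\alpha|\leq Ce^{-\beta(N-s)} .
\]
Together with Proposition \ref{UNIFORM} and \eqref{CONV}, this proves the bound on the lags.

For the shape, use Lemma \ref{FIRE} (iii) to compare the solution with that of the chain on $\Z$ which has the same lags for $2\leq r\leq N$ and lags $\alpha$ elsewhere. Then use Lemma \ref{FIRE} (i) to replace all lags by $\alpha$. For $0\leq t\leq 2$, this gives
\[
|\theta_s(t_s^k+t)-f_0(t)|\leq C\Big(\gamma^s+\gamma^{N-s}+\sum_{2\leq r\leq N}\gamma^{|r-s|}|t_r^k-t_{r-1}^k-\alpha|\Big),
\]
and the theorem follows. \hfill$\Box$

\subsection{Convergence of the phase: proof of Theorem \ref{MAIN3}}
Let $N=\infty$ and $\sigma=+$. Then $v$ is constant, $P\mathbf 1=\mathbf 1$, and solutions in $\mathcal T_+$ satisfy
\[
t_s^k=x^0+kT+\alpha(s-1)+w_s^k,\quad s\geq2 .
\]
We use the following facts about circle homeomorphisms \cite{KH95}. If $T/\tau$ is irrational, then $\Phi$ is uniquely ergodic and semi-conjugate to a rotation. Along any orbit, $x^k-kT$ is then a continuous function of $x^k\ (\text{mod}\ \tau)$. If $T/\tau$ is rational, every orbit is forward asymptotic to a periodic one.

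Consider any orbit in the first case, or a periodic orbit in the second. At each site, all the sequences of section \ref{S-UNIF} are then continuous functions evaluated along an orbit of a uniquely ergodic system. Their means over $k$, denoted by $\langle\cdot\rangle$, are thus attained uniformly over long windows. We show that $w_s^k$ converges to a constant as $s\to+\infty$, uniformly in $k$.

\medskip
{\em Convergence in the mean along a subsequence.} Average \eqref{FIRST} over $k_0$, with $p=1$, and let $q\to+\infty$. This gives $\sum_{s\geq1}\langle(\nabla^+W_s)^2+u_s^2\rangle<+\infty$. By \eqref{PFORM}, \eqref{WEQ} and \eqref{FBOUND}, the numbers
\[
e_s=\big\langle(W_s-w_{s-1})^2+(Dw_s)^2+|G_s|\big\rangle,\quad s\geq1,
\]
are summable as well. Hence $q_ne_{q_n}\to0$ along some sequence $q_n\to+\infty$. Choose $R_n$ such that $q_n/R_n^2\to0$ and $R_n^2e_{q_n}\to0$. With $q=q_n$, $R=R_n$ and $\chi_R=\chi(\cdot/R)/(\pi R)$, define the local means
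\[
\bar w_s^{k_0}=\eps\sum_k\chi_R\big(\eps(k-k_0)-v(s-q)\big)w_s^k .
\]
We have $w_s-w_{s-1}=-vDW_s+G_s$, and $w,W$ are bounded by \eqref{SUP}. Summation by parts and Taylor's formula give
\[
\bar w_s-\bar w_{s-1}=\eps\sum_k\big(v\chi_R'\cdot(W_s-w_{s-1})+\chi_RG_s\big)+O(R^{-2}).
\]
Consequently $\langle|\bar w_s-\bar w_{s-1}|\rangle\leq C(e_s+R^{-2})$. Moreover, $\langle|\bar w_q-w_q|\rangle\leq C(R\sqrt{e_q}+R^{-1})$, and for fixed $p$ we have $\bar w_p\to\langle w_p\rangle$ uniformly as $n\to+\infty$. Summing over $p<s\leq q$, we obtain
\[
\limsup_{n\to+\infty}\big\langle|w_{q_n}-\langle w_p\rangle|\big\rangle\leq C\sum_{s>p}e_s .
\]
Let $\varphi_0=O(\eta)$ be an accumulation point of $\langle w_p\rangle$ as $p\to+\infty$. Then $\langle|w_{q_n}-\varphi_0|\rangle\to0$.

\medskip
{\em Uniform convergence.} Subtract $\varphi_0$ from $w$ and $W$. The equations are unchanged because $P\mathbf 1=\mathbf 1$. The bound \eqref{ROUGH} and the hypothesis of Claim \ref{CORE} still hold. Since $\langle(\nabla^+W_s)^2\rangle$ and $\langle(W_s-w_s)^2\rangle$ tend to zero, we now have $\langle W_{q_n-i}^2\rangle\to0$ for every fixed $i$. Apply \eqref{POINT} with $p=q_n$ and let $q\to+\infty$. The width $R$ of the window diverges, so
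\[
\limsup_{q\to+\infty}\ \sup_k|W_q^k|^2\leq C\sum_{i\geq1}e^{-\kappa i}\langle W_{q_n-i}^2\rangle+Ce^{-\kappa q_n}.
\]
The right-hand side tends to zero as $n\to+\infty$. Hence $W_s^k$ and $w_s^k$ tend to zero uniformly in $k$. With $\varphi=x^0-\alpha+\varphi_0$, we have proved
\[
\lim_{s\to+\infty}\sup_k|t_s^k-kT-\alpha s-\varphi|=0 .
\]
Together with Theorem \ref{MAIN2}, this gives \eqref{GENER}.

\medskip
By continuity of $Y$, every other solution in $\mathcal T_+$ is asymptotic at each site to one of those just treated, so it satisfies \eqref{GENER} too. If $b=0$, the first oscillator does not depend on the others. Then $x^{k+1}=\Phi(x^k)$ holds exactly for every solution. By \eqref{CONV} and Theorem \ref{MAIN1}, almost every solution is thus asymptotic at each site to the solution in $\mathcal T_+$ with the same $x^0$. \hfill$\Box$

\subsection{Dominant feedback: proof of Theorem \ref{MAIN4}}
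Let $z$ be a simple zero of $H-\nu$. Take $\sigma_s=z$ for all $s$, $\varrho=\sqrt b$ and $\gamma=1/(2\varrho)$. Section \ref{S-FIRE} did not use $b<1$ and remains valid. Lemma \ref{DISSIP} applies to the weights $\varrho^{2s}=b^s$, and the quadratic form is now positive. As in Proposition \ref{CIRCLE}, the operator $D-Ma$ has an inverse bounded by $C$ for the norm $\sup_k|u^k|_\varrho$.

Let $T=1-\eps\omega$ with $|\omega-(1+b)\nu|\leq\mu^2$. As in section \ref{S-SHAPE}, there is a TW of period $T$ with $\alpha=z+O(\mu^2)$. We look for an orbit of \eqref{MAP} in the form
\[
x_s^k=kT+\alpha s-\sum_{r>s}u_r^k\quad(s\geq1),\qquad\text{so that}\quad y_s^k=\alpha-z+u_s^k\quad(s\geq2).
\]
Put $u_1=0$ and $\tilde U=\tilde\Omega-\omega-A_0u$. When $u=0$, the lags differ from those of the TW only for $s\leq1$, so $|\tilde U_s|\leq C(\eta+\mu^2)\gamma^s$. Since $\varrho>1$, the variable $x_1$ is a Lipschitz function of $u$. By \eqref{UBOUND} and \eqref{BBOUND}, the map $u\mapsto\nabla\tilde U$ therefore has Lipschitz constant $C\mu$. The equation
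\[
Du-Mau=-\nabla\tilde U
\]
thus has a solution with $\sup_k|u^k|_\varrho\leq C(\eta+\mu^2)$, and the truncation is inactive for small $\mu$ and $\eta$.

This equation reads $Du=-\nabla\tilde\Omega$, and $\tilde\Omega_s\to\omega$ as $s\to+\infty$. Summing it over $r>s$ shows that $x^k$ is an orbit of \eqref{MAP}. Finally, $t_s^k=kT+\alpha s+O(b^{-s/2})$ uniformly in $k$, and Lemma \ref{FIRE} gives \eqref{GENER}. The theorem holds with $c=\mu^2$. \hfill$\Box$

\section{Concluding remarks}\label{S-CONCL}
The proofs separate wave generation into two processes. First, phase slips and other large disturbances retreat down the chain, because they dissipate an exponentially weighted energy. Second, the modulation left by the forcing spreads diffusively among the firing times as it travels, and so disappears. Both effects come from the factor $1-b$, in Lemmas \ref{DISSIP} and \ref{ENERGY}. Neither requires monotonicity, brief pulses or entrainment.

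Several questions remain. The coupling has to be weak, and the periods near $\mathcal R$ are excluded; these include the one-to-one entrained regime studied in \cite{FM16}. In the semi-infinite chain with $0<b<1$, we have shown that every solution locks and that $\mathcal T_+$ is stable and carries the wave. We have not shown there that the other tori attract only a null set, nor that the solutions attracted by $\mathcal T_+$ have an asymptotic phase. We do not claim that the exponent $1/4$ in Theorem \ref{MAIN2} is optimal. Finally, the critical case $b=1$ is not covered. Its averaged equations are conservative and support solitary waves \cite{RP05}, so a different behavior should be expected.

\end{document}
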